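\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erfcx}{erfcx}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{\bf The Graphical Horseshoe-like Prior under Its Eigenvalue Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical horseshoe-like prior gives independent heavy-tailed laws to the off-diagonal entries of a $p\times p$ precision matrix, and its theory confines the eigenvalues to a fixed interval. We ask what distribution results. This amounts to conditioning a Wigner matrix of infinite variance to have bounded norm. We find the logarithm of the normalizing constant, with its exact leading coefficient, for every sequence of global scales $\tau$ with $p\tau\to0$ or $p\tau\to\infty$. It passes through the orders $p^2\tau$, $p^3\tau^2$ and $p^2$. Once $p\tau\to\infty$, the Cauchy tails are lost and every entry is sub-Gaussian on a vanishing scale. When $\tau$ is of order $p^{-1/2}$, a rescaled entry converges in total variation to the horseshoe-like density multiplied by an explicit Gaussian factor, and the spectrum converges to an explicit mixture of the arcsine and semicircle laws. These limits follow from an exact free energy formula that holds for all even convex matrix potentials and for a class of Gaussian scale mixtures that includes the horseshoe and Student laws.
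\end{abstract}

\noindent{\it Keywords:} graphical models; heavy-tailed random matrices; large deviations; normalizing constant; scale mixtures.

\section{Introduction}

Element-wise priors for a precision matrix are specified one entry at a time and are then restricted to a set of admissible matrices. Sagar et al.\ (2021) build such a prior from the horseshoe-like density, which is chosen for its pole at zero, its Cauchy tails and its closed form. Their diagonal entries have flat priors, so the total mass on the positive definite cone is infinite. For their contraction theory they confine the spectrum to $[L^{-1},L]$, and this gives a proper prior.

The restriction is not a small correction. A Cauchy-tailed matrix typically has very large eigenvalues, so the prior lives on a rare event of the product law. Three questions arise. How rare is the event? What remains of the pole and the tails? Where do the eigenvalues lie? The first answer is the normalizing constant, which enters every marginal likelihood and every hierarchical model for the global scale. The other two say what beliefs the prior expresses.

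\subsection{Earlier Work and the Present Contribution}

Sagar et al.\ (2021) bound the normalizing constant from below by Gershgorin's theorem, for a global parameter $a$ smaller than $p^{-4}$. The values that they calibrate for their numerical work are far larger, with $ap$ between $1.4$ and $3.5$. Wang (2012) observed that truncation changes the marginals of the Bayesian graphical lasso. The closest statistical work is that of Carter and Rossell (2026). They bound the effect of positive definite truncation in terms of its probability, and use Wigner's theory to decide when this probability tends to one or to zero for entries with four moments. We determine how fast the analogous probability vanishes, and what the conditioned law is, for entries that have no mean.

For Gaussian Wigner matrices the corresponding questions are settled by the joint eigenvalue density (Ben Arous and Guionnet, 1997; Dean and Majumdar, 2008; Maillard, 2024). Other entry laws have no such formula. The large deviation results of Bordenave and Caputo (2014) and Cook et al.\ (2023) describe deviations that enlarge the spectrum, at speeds below $p^2$. Augeri (2024) treats the spectral measure of sparse matrices with bounded entries and degree much larger than $\log p$. A recent preprint (arXiv:2612.48245) proposes a formal rate function for perturbations of the Gaussian case. For Cauchy tails, Soshnikov (2004) found the limit law of the largest eigenvalue, which concerns events of probability of order one. We know of no earlier exact rate for compressing the spectrum of a matrix of infinite variance.

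Our proofs use two inequalities for Gaussian measures: the B-theorem of Cordero-Erausquin et al.\ (2004) and the correlation inequality of Royen (2014). Eskenazis et al.\ (2018) extended both to scale mixtures, and Barthe and Klartag (2020) studied Poincar\'e inequalities for even log-concave perturbations of such mixtures. The relevant consequence here is that the logarithms of the local scales stay jointly log-concave under the constraint, although the prior on the matrix is far from log-concave.

\section{Formulation of the Constrained Prior}\label{sec:form}

Notation and the published results that we use, labelled (P1)--(P9), are collected in Supplementary Section~\ref{sec:not}. Fix $L>1$. The prior on $\Omega=(\omega_{ij})$ has density proportional to
\[
\prod_{i<j}\frac{\log(1+a/\omega_{ij}^2)}{2\pi a^{1/2}}\;\ind\{L^{-1}\preceq\Omega\preceq L\}.
\]
Put
\[
r_L=\frac{L-L^{-1}}2,\qquad X=\frac1{r_L}\Big(\Omega-\frac{L+L^{-1}}2\Big),\qquad \tau=\frac{a^{1/2}}{r_L}.
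\]
Let $\PP$ make the entries $X_{ij}$, $i\le j$, independent, uniform on $[-1,1]$ on the diagonal and horseshoe-like with parameter $\tau^2$ off it. The prior is
\[
\Pi=\PP(\,\cdot\mid\|X\|\le1),\qquad\text{and we write}\qquad P_p(\tau)=\PP(\|X\|\le1).
\]
The normalizing constant equals $(2r_L)^pP_p(\tau)$. We denote the off-diagonal part of $X$ by $W$.

The horseshoe-like law is a Gaussian scale mixture (Bhadra et al., 2021). Under $\PP$ we may write $W_{ij}\mid\sigma_{ij}\sim N(0,\sigma_{ij}^2)$, where $\sigma_{ij}/\tau$ has density $(2/\pi)^{1/2}\{1-e^{-1/(2s^2)}\}$. Therefore
\begin{equation}\label{eq:tail}
\text{the density of $\sigma_{ij}$ at $s$ is at most }\frac{\tau}{\sqrt{2\pi}\,s^2},\text{ and the ratio tends to $1$ as }s/\tau\to\infty.
\end{equation}
By integration, the same holds for the density of $W_{ij}$ with the bound $\tau/(2\pi\omega^2)$.

The answers involve two explicit functions. Let $\erfcx(z)=e^{z^2}\operatorname{erfc}(z)$ and $m(z)=z^{-1}\int_0^z\erfcx(t)\,dt$. For each $c>0$ the equations
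\begin{equation}\label{eq:param}
\theta^2=1-\frac{\erfcx(z)}{m(z)},\qquad c=\frac{z^2(1+\theta)}{2\theta^2}
\end{equation}
have exactly one solution with $z>0$ and $\theta=\theta(c)\in(0,1)$. Define
\begin{equation}\label{eq:J}
\cJ(c)=-\log m(z)+\tfrac12\log(1+\theta)-\tfrac12\theta-\tfrac14\theta^2.
\end{equation}
Supplementary Section~\ref{sec:expl} proves the uniqueness, and shows that
\begin{equation}\label{eq:ends}
\cJ(c)\sim\frac c\pi,\quad\theta(c)^2\sim\frac{2c}\pi\quad(c\to0);\qquad
\cJ(c)\sim\tfrac12\log c,\quad\theta(c)\to1\quad(c\to\infty).
\end{equation}

\section{Theoretical Properties}

\subsection{The Normalizing Constant across Scales}

All limits are taken as $p\to\infty$. The first result is proved in Appendix~\ref{app:scales}.

\begin{theorem}\label{thm:scales}
Let $\tau=\tau_p>0$.
\begin{enumerate}
\item[(i)] If $p\tau\to0$, then $-\log P_p(\tau)\sim p^2\tau/2$.
\item[(ii)] If $p\tau\to\infty$, then
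\[
-\log P_p(\tau)\sim\frac{p^2}2\,\cJ(p\tau^2).
\]
Moreover, uniformly in $i\le j$ and $t>0$,
\[
\Pi(|X_{ij}|\ge t)\le2\exp\{-(1+o(1))\,\theta(p\tau^2)^2\,p\,t^2/4\}.
\]
\end{enumerate}
\end{theorem}

In the range $p^{-1}\ll\tau\ll p^{-1/2}$, part (ii) gives
\[
-\log P_p(\tau)\sim\frac{p^3\tau^2}{2\pi},
\]
and the entries are sub-Gaussian on the scale $1/(p\tau)$. This range has no counterpart for light tails, because a light-tailed matrix with such a scale has norm tending to zero.

The three orders reflect three mechanisms. For $\tau\ll p^{-1}$ it suffices to suppress isolated large entries. For $p^{-1}\ll\tau\ll p^{-1/2}$ the squared length of a typical row must be reduced to $1/4$. From $\tau\asymp p^{-1/2}$ onward it also pays to deform the spectrum. In the window $p\tau\asymp1$, monotonicity in $\tau$ and the theorem give $-\log P_p\asymp p$, but we do not find the coefficient.

One consequence concerns hierarchical models. Gibbs samplers for these priors usually multiply the element-wise density by a hyperprior and omit the normalizing constant. Under the eigenvalue constraint, the stated hyperprior is then forgotten.

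\begin{corollary}\label{cor:hyper}
Let $\varpi$ be a bounded density on $[0,\infty)$ that is positive and continuous at $0$, such as the half-Cauchy. If $\tau$ has density proportional to $\varpi(\tau)P_p(\tau)$, then $p^2\tau/2$ converges in total variation to the standard exponential law.
\end{corollary}

\subsection{Limit Laws of the Entries and the Spectrum}

At the scale $p^{-1/2}$ we can describe the prior itself, for a wider class of entries. Keep the uniform diagonal, and let $W_{ij}=x_{ij}/\sqrt p$ with $x_{ij}$ independent copies of a variable $\xi$. Define $P_p$ and $\Pi$ as before.

\begin{assumption}\label{ass}
$\xi\mid u\sim N(0,1/\lambda)$ with $\lambda=e^u$, and $u$ has density $h=e^{-H}$ with $H\in C^2(\RR)$ and $H''>0$.
\end{assumption}

The assumption concerns the logarithm of the local precision. It requires no moments of $\xi$ and allows a pole at zero. It holds for the horseshoe-like, horseshoe, Student and Laplace laws (Supplementary Section~\ref{sec:expl}). For $\kappa\ge0$ and $q>0$ put
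\[
\psi(\kappa)=\log\E e^{-\kappa\xi^2/2},\qquad Q(\kappa)=-2\psi'(\kappa),\qquad I(q)=\sup_{\kappa\ge0}\{-\kappa q/2-\psi(\kappa)\}.
\]

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{ass} holds and that $1/4<\E\xi^2\le\infty$. The equation
\[
4Q(\kappa)=1+\{\kappa Q(\kappa)\}^{1/2}
\]
has a unique root $\kappa>0$. With $\theta=4Q(\kappa)-1\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] $-2p^{-2}\log P_p\to\cJ:=-\psi(\kappa)+\frac12\log(1+\theta)-\frac12\theta-\frac14\theta^2$.
\item[(b)] Under $\Pi$, $\sqrt p\,X_{12}$ converges in total variation to the law $e^{-\kappa x^2/2-\psi(\kappa)}\,\PP(\xi\in dx)$.
\item[(c)] $\Pi(\sqrt p\,|X_{ij}|\ge t)\le2\exp\{-(\theta^2+o(1))t^2/4\}$, uniformly in $i\le j$ and $t>0$.
\item[(d)] Under $\Pi$, the empirical spectral law of $X$ converges weakly in probability to
\[
\rho_*(dy)=\Big\{\frac{\theta}{\pi\sqrt{1-y^2}}+(1-\theta)\frac2\pi\sqrt{1-y^2}\Big\}\,dy,\qquad|y|<1.
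\]
\end{enumerate}
For the horseshoe-like prior with $p\tau^2=c$, the constants $\theta$ and $\cJ$ are those of \eqref{eq:param} and \eqref{eq:J}, and $\kappa=2z^2/c$.
\end{theorem}

The proof is in Appendix~\ref{app:law}. By (b), the pole survives and the tails are cut off by a Gaussian slab. The constraint thus produces a close relative of the regularized horseshoe, which Piironen and Vehtari (2017) introduced by design. By (d), the eigenvalues of $\Omega$ accumulate at both $L^{-1}$ and $L$, however large the fixed constant $L$ is. For orientation, $z=0.1$, $0.5$ and $1$ give $(c,\theta,\cJ)\approx(0.12,0.23,0.030)$, $(0.86,0.46,0.15)$ and $(2.33,0.58,0.29)$.

\begin{corollary}\label{cor:hs}
Theorem~\ref{thm:law} applies to the graphical horseshoe of Li et al.\ (2019) with fixed global scale $a^{1/2}=r_L\tau$ and constant $p\tau^2$, under the same eigenvalue constraint. For this prior, $-\log P_p\sim(2/\pi)^{1/2}p^2\tau$ if $p\tau\to0$, and $-\log P_p\sim4p^3\tau^2/\pi^2$ if $p^{-1}\ll\tau\ll p^{-1/2}$.
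\end{corollary}

Both corollaries are proved in Supplementary Section~\ref{sec:expl}. Theorem~\ref{thm:law} rests on a general formula, proved in Appendix~\ref{app:free}. Let $\mathcal V$ be the class of even, convex, lower semicontinuous functions $V:\RR\to[0,\infty]$ that are finite near $0$ and tend to infinity. For a symmetric probability measure $\rho$ with second moment $q(\rho)\in(0,\infty)$, let
\[
\cE(\rho)=\iint\log|y-y'|\,\rho(dy)\rho(dy'),\qquad
\cF_V(\rho)=\cE(\rho)+\tfrac14-\tfrac12\log q(\rho)-I(q(\rho))-\int V\,d\rho.
\]

\begin{theorem}\label{thm:free}
Under Assumption~\ref{ass}, for every $V\in\mathcal V$,
\[
F_p(V):=\frac2{p^2}\log\E\exp\Big\{-\frac p2\tr V(W)\Big\}\longrightarrow F(V):=\sup_\rho\cF_V(\rho).
\]
\end{theorem}

The entry law affects the formula only through the Cram\'er cost $I$ of the second moment. Given that moment, the shape of the spectrum costs what it costs for a Gaussian matrix.

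\section{Concluding Remarks}

Above the scale $\tau\asymp1/p$, the constraint removes the heavy tails for which the horseshoe-like density was chosen. At $\tau\asymp p^{-1/2}$ the resulting entry law and spectrum are explicit. These are statements about the prior. At fixed $a$ the normalizing constant cancels from the posterior, so they do not conflict with contraction results.

Three problems remain open. The first is the coefficient of $p$ when $p\tau$ has a finite positive limit. The second is the one-sided constraint of positive definiteness with a proper prior on the diagonal, since our Gaussian inequalities need a symmetric set. The third is whether Theorem~\ref{thm:free} holds for spike-and-slab mixtures, which violate Assumption~\ref{ass}.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorem~\ref{thm:scales}}\label{app:scales}

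Step 1 proves (i). For (ii) we may pass to a subsequence on which $p\tau^2$ converges in $[0,\infty]$. Steps 2 and 3 treat the limit $0$. Step 4 treats the other limits and the tail bound, and it is the only step that uses Theorem~\ref{thm:law}.

\medskip\noindent\textbf{Step 1. The case $p\tau\to0$.}
Let $X_m$ be the leading $m\times m$ block, conditioned on $\|X_m\|\le1$. Let $w\in\RR^m$ be an independent new column, and put $R=(1-X_m^2)^{-1}$ and $S_m=w^TRw$. With a new diagonal entry $d$, the two Schur complements are
\[
\gamma_\pm=1\mp d-w^T(1\mp X_m)^{-1}w,\qquad\gamma_++\gamma_-=2(1-S_m).
\]
Both are positive for $d$ in an interval of length $2(1-S_m)_+$. Hence
\[
\alpha_m:=1-P_{m+1}/P_m=\E\min(1,S_m),\qquad\alpha_0=0.
\]
Conditionally on $\|X_{m+1}\|\le1$ we have $\gamma_\pm=(1-S_m)(1\pm U)$, with $U$ uniform on $[-1,1]$ and independent of $S_m$. The last diagonal entry of $(1-X_{m+1}^2)^{-1}$ is then $\frac12(\gamma_+^{-1}+\gamma_-^{-1})=\{(1-S_m)(1-U^2)\}^{-1}$. By exchangeability, each $R_{jj}$ is stochastically larger than $(1-U^2)^{-1}$, and
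\[
\E R_{jj}^{1/2}=\frac\pi2\,\frac{\E(1-S_{m-1})_+^{1/2}}{\E(1-S_{m-1})_+}\le\frac\pi2(1-\alpha_{m-1})^{-1/2}.
\]
Note that $\int\min(1,b\omega^2)\,\tau(2\pi\omega^2)^{-1}d\omega=2\tau b^{1/2}/\pi$. Jensen's inequality over the signs of $w$ and \eqref{eq:tail} give
\begin{equation}\label{eq:alpha}
\alpha_m\le\sum_j\E\min(1,w_j^2R_{jj})\le m\tau(1-\alpha_{m-1})^{-1/2}.
\end{equation}
By induction, $\alpha_m\le m\tau\{1+O(p\tau)\}$ for $m<p$.

For the reverse bound fix $\eps\in(0,1)$, and let $w^{(j)}$ be $w$ with coordinate $j$ set to zero. The events
\[
A_j=\{|w_j|>\eps,\ w^{(j)T}Rw^{(j)}\le\eps^4\}
\]
are disjoint, because $R\succeq1$. On $A_j$ the triangle inequality gives $S_m\ge(1-\eps)^2w_j^2R_{jj}$. The second condition in $A_j$ is independent of $w_j$. By the argument for \eqref{eq:alpha} and Markov's inequality, it fails with probability $O(p\tau/\eps^4)$. Thus
\[
\frac{\alpha_m}{m\tau}\ge\frac1\tau\,\E\Big[\min\Big\{1,\frac{(1-\eps)^2w_1^2}{1-U^2}\Big\};\,|w_1|>\eps\Big]-O(p\tau/\eps^5).
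\]
As $p\to\infty$ and then $\eps\to0$, the right side tends to $(2/\pi)\E(1-U^2)^{-1/2}=1$. So $\alpha_m\sim m\tau$ uniformly in $1\le m<p$. Summing $-\log(1-\alpha_m)$ proves (i).

\medskip\noindent\textbf{Step 2. Lower bound on $P_p$ when $p^{-1}\ll\tau\ll p^{-1/2}$.}
Put $\Delta=(p\tau)^2$, so that $\Delta\to\infty$ and $\Delta/p\to0$. By \eqref{eq:tail}, the density of $\sqrt\Delta\,\sigma_{ij}$ at a fixed $y$ is bounded by, and asymptotic to, $(\Delta/p)(2\pi)^{-1/2}y^{-2}$. Dominated convergence gives, for $k>0$,
\begin{equation}\label{eq:laplace}
-\frac p\Delta\log\E e^{-k\Delta W_{12}^2/2}\to\int_0^\infty\frac{1-(1+ky^2)^{-1/2}}{\sqrt{2\pi}\,y^2}\,dy=\sqrt{\frac k{2\pi}}.
\end{equation}
Fix $v<1/4$ and $k=1/(2\pi v^2)$, so that $kv=\sqrt{k/2\pi}=1/(2\pi v)$. Let $\PP_k$ tilt each entry by $e^{-k\Delta W_{ij}^2/2}$. The tilted entries are independent Gaussian scale mixtures. Differentiating the concave functions in \eqref{eq:laplace} shows that $p\E_kW_{12}^2\to v$.

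For small fixed $\eps$, Lemma~\ref{lem:barrier} gives $\PP_k(\|W\|\le1-\eps)\ge e^{-Cp}$. Chernoff's bound and \eqref{eq:laplace} give
\[
\PP_k\Big\{\sum_{i<j}W_{ij}^2\le(1-\eps)vp/2\Big\}\le e^{-p\Delta/C},
\]
which is much smaller. Require also $|X_{ii}|\le\eps$ for all $i$, and undo the tilt. This yields
\[
\log P_p\ge\frac{(1-\eps)kv\,p\Delta}4-\frac{p\Delta}2\sqrt{\frac k{2\pi}}-o(p\Delta)=-\frac{1+\eps+o(1)}{8\pi v}\,p\Delta.
\]
Letting $\eps\to0$ and $v\to1/4$ gives $\liminf(p\Delta)^{-1}\log P_p\ge-1/(2\pi)$.

\medskip\noindent\textbf{Step 3. Upper bound on $P_p$ in the same range.}
Fix $K>1$ and let $Y_{ij}=W_{ij}\ind\{K^{-1}\le\sqrt\Delta\,\sigma_{ij}\le K\}$, with zero diagonal. Conditioning on the scales and using (P1), we get
\[
P_p\le\PP(\|Y\|\le1)=:e^{-\mathcal H}.
\]
We have $\varrho:=\PP(Y_{12}\ne0)\le K\Delta/p\to0$. The event $Y=0$ shows that $\mathcal H\le Kp\Delta$ for large $p$. Let $\QQ$ be the law of $Y$ given $\|Y\|\le1$. It is exchangeable, and its relative entropy with respect to the unconditioned law is $\mathcal H$. With $N_1=\sum_jY_{1j}^2$, we claim that
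\begin{equation}\label{eq:AB}
\limsup\E_\QQ N_1^{1/2}\le\tfrac12.
\end{equation}
This is an inequality of Alon--Boppana type (Nilli, 1991). The entropy bound will replace the usual control of short cycles.

Fix $b>1$ and $\delta\in(0,1/2)$. Constants may now depend on $K$ and $b$. Let $A=\{\lceil\delta p\rceil+1,\dots,p\}$ and put
\[
G=(b-Y)^{-1},\qquad G'=(b-Y_{AA})^{-1},\qquad w=Y_{A1}.
\]
Let $G^\circ$ be the off-diagonal part of $G'$. Under $\QQ$ these three matrices have norm at most $1/(b-1)$, and $|w|\le1$. A Schur complement decreases when more variables are eliminated, so
\begin{equation}\label{eq:schur}
b\ge\frac1{G_{11}}+\sum_{j\in A}w_j^2G'_{jj}+w^TG^\circ w.
\end{equation}

\emph{The last term has mean $o(1)$.} Fix $T$ and let $\bar w_j=w_j\ind\{|w_j|\le T/\sqrt\Delta\}$. By (P4), $\E_\QQ Y_{12}^4\le\E Y_{12}^4\le C/(p\Delta)$. So $\E_\QQ|w-\bar w|^2\le C/T^2$, and replacing $w$ by $\bar w$ changes the mean by at most $C/T$. Under $\PP$, for every vector $\ell$,
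\[
\E e^{\ell^T\bar w}\le e^{\nu T^2|\ell|^2/\Delta},\qquad\nu:=\sup_{s\ne0}s^{-2}\log\{1+\varrho(\cosh s-1)\}.
\]
Here $\nu\to0$: the ratio tends to zero uniformly on bounded sets and is always at most $1/|s|$. Also $|\bar w|^2\le T^2n_0/\Delta$, where $n_0$ is the number of nonzero coordinates of $w$, a binomial variable with mean at most $K\Delta$. For fixed $t\in\RR$, decoupling (P7) gives, uniformly over $\|Y_{AA}\|\le1$,
\[
\log\E\big[e^{t\Delta\bar w^TG^\circ\bar w}\mid Y_{AA}\big]\le\log\E e^{Ct^2T^4\nu n_0}=o(\Delta).
\]
Under $\PP$ the columns $Y_{Ai}$, $i\notin A$, are independent of each other and of $Y_{AA}$. By the chain rule, (P6) and exchangeability, the mean relative entropy of $w$ given $Y_{AA}$ under $\QQ$ is at most $\mathcal H/(\delta p)\le K\Delta/\delta$. The variational inequality in (P6) now gives $t\,\E_\QQ\bar w^TG^\circ\bar w\le K/\delta+o(1)$. Since $t$ and $T$ are arbitrary, $\E_\QQ w^TG^\circ w\to0$.

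\emph{Replacing $G'$ by $G$.} The matrix $G_{AA}-G'$ is positive semidefinite, has bounded norm, and has rank at most $\lceil\delta p\rceil$. So $\E_\QQ(G_{jj}-G'_{jj})^2\le C\delta$ for $j\in A$. By (P4), $\E_\QQ(\sum_{i\notin A}Y_{ij}^2)^2\le C\delta^2$ for large $p$. Exchangeability and the Cauchy--Schwarz inequality give
\[
\E_\QQ\sum_{j\in A}w_j^2(G_{jj}-G'_{jj})=\frac1{\lceil\delta p\rceil}\sum_{j\in A}\E_\QQ\Big[(G_{jj}-G'_{jj})\sum_{i\notin A}Y_{ij}^2\Big]\le C\sqrt\delta.
\]
Finally, $\E_\QQ Y_{1j}^2G_{jj}=\E_\QQ Y_{1j}^2G_{11}$. Taking means in \eqref{eq:schur}, we obtain
\[
b+C\sqrt\delta+o(1)\ge\E_\QQ\big(G_{11}^{-1}+N_1G_{11}\big)\ge2\,\E_\QQ N_1^{1/2}.
\]
Letting $\delta\to0$ and then $b\to1$ proves \eqref{eq:AB}.

\emph{The cost of short rows.} The limit \eqref{eq:laplace} holds for $Y_{12}$ with the integral restricted to $[K^{-1},K]$. Since $\sup_k\{\sqrt{k/2\pi}-ky^2/2\}=1/(4\pi y^2)$, Chernoff's bound gives, for each $y>0$,
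\[
\limsup_{K\to\infty}\limsup_{p\to\infty}\Delta^{-1}\log\PP(N_1^{1/2}\le y)\le-\frac1{4\pi y^2}.
\]
The minimum of $4y/\pi+1/(4\pi y^2)$ is $3/\pi$. Split the range of $N_1^{1/2}$ into $[3/4,\infty)$ and finitely many short intervals. It follows that
\[
\limsup_{p\to\infty}\Delta^{-1}\log\E\exp\{-4\Delta N_1^{1/2}/\pi\}\le-3/\pi+\eps_K,\qquad\eps_K\to0\ \text{ as }K\to\infty.
\]
By (P6) and \eqref{eq:AB}, the relative entropy of one row under $\QQ$ is at least $\Delta\{1/\pi-\eps_K-o(1)\}$. Each entry lies in two rows, so (P6) gives $\mathcal H\ge\frac12p\Delta\{1/\pi-\eps_K-o(1)\}$. Together with Step 2, this proves $-\log P_p\sim p\Delta/(2\pi)$. By \eqref{eq:ends}, that is the stated equivalence.

\medskip\noindent\textbf{Step 4. The remaining scales, and the tails.}
By Lemma~\ref{lem:tails}, the function $s\mapsto-\log P_p(e^s\tau)$ is convex and nondecreasing. Let $\beta_p$ be a subgradient at $0$. By the same lemma, the tail bound follows once $\beta_p\sim p^2\theta(p\tau^2)^2/2$. We use the fact that subgradients of converging convex functions converge wherever the limit is differentiable.

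If $p\tau^2\to0$, Steps 2 and 3 give $-(p\Delta)^{-1}\log P_p(e^s\tau)\to e^{2s}/(2\pi)$. So $\beta_p\sim p\Delta/\pi$, which agrees with \eqref{eq:ends}.

If $p\tau^2\to c\in(0,\infty)$, Theorem~\ref{thm:law}(a) and monotonicity give $-2p^{-2}\log P_p(e^s\tau)\to\cJ(e^{2s}c)$. The derivative of this limit at $0$ is $\theta(c)^2$, as shown in the proof of Theorem~\ref{thm:law}(c).

Finally let $p\tau^2\to\infty$. The function $\tau^{p(p-1)/2}P_p(\tau)$ is increasing, because $\log(1+\tau^2/\omega^2)$ is. So all slopes of $-2p^{-2}\log P_p$ in $\log\tau$ are at most $1$. By convexity they are at least $\theta(c)^2-o(1)$ beyond $p\tau^2=c$, for any fixed $c$. Since $\theta(c)\to1$, we get $\beta_p\sim p^2/2$ and $-2p^{-2}\log P_p\sim\frac12\log(p\tau^2)$. Now use \eqref{eq:ends}. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Let $\eta_\kappa$ be the probability measure proportional to $(1+\kappa e^{-u})^{-1/2}h(u)\,du$. Gaussian integration gives
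\begin{equation}\label{eq:psi}
e^{\psi(\kappa)}=\int(1+\kappa e^{-u})^{-1/2}h(u)\,du,\qquad Q(\kappa)=\int\frac{\eta_\kappa(du)}{e^u+\kappa}.
\end{equation}
Thus $\kappa Q(\kappa)<1$. Also $\kappa Q(\kappa)\to0$ and $Q(\kappa)\to\E\xi^2$ as $\kappa\to0$. So the equation for $\kappa$ has a root, and any root has $q_*:=Q(\kappa)\in(1/4,1/2)$. Put
\[
D(q)=\tfrac12\log(4q)+(1-2q)^2-\tfrac14,\qquad D'(q)=\frac{(4q-1)^2}{2q}.
\]
The function $D$ is strictly convex on $[1/4,1]$, and $D'(q_*)=\kappa/2=-I'(q_*)$. So $q_*$ is the unique minimizer of $I+D$ on $[1/4,1]$. Since $Q$ is strictly decreasing, the root is unique. Substituting $q_*=(1+\theta)/4$ and $\kappa q_*=\theta^2$ gives $(I+D)(q_*)=\cJ$.

\medskip\noindent\textbf{(a) The normalizing constant.}
For $V\in\mathcal V$ let $V^\eps(y)=V(|y|+\eps)$. Weyl's inequality and (P1) give
\[
\eps^p\,\E e^{-\frac p2\tr V^\eps(W)}\le\E e^{-\frac p2\tr V(X)}\le\E e^{-\frac p2\tr V(W)}.
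\]
By Lemma~\ref{lem:compact}(ii), Theorem~\ref{thm:free} therefore holds with $X$ in place of $W$.

Apply it to the function $\iota$ that is $0$ on $[-1,1]$ and $\infty$ elsewhere. Let $\rho$ be supported in $[-1,1]$ and write $q=q(\rho)$. If $q\le1/4$, then (P8) gives $\cF_\iota(\rho)\le-I(q)\le-(I+D)(1/4)<-\cJ$. If $q\ge1/4$, the Chebyshev expansion in (P8) gives $\cF_\iota(\rho)\le-(I+D)(q)$. Equality holds there exactly when $\int T_k\,d\rho=0$ for all $k\ge1$ other than $2$. For $q=q_*$ these moments determine $\rho=\rho_*$. Hence $F(\iota)=-\cJ$, and $\rho_*$ is the only maximizer.

\medskip\noindent\textbf{(b) The law of an entry.}
Let $\chi\in C^2$ have compact support. For small $|t|$, the density proportional to $he^{t\chi}$ satisfies the hypotheses of the theorem. Define $\psi_t$ by \eqref{eq:psi}, with the unnormalized $he^{t\chi}$ in place of $h$. Part (a) gives
\[
\frac2{p^2}\log\E_\Pi e^{t\sum_{i<j}\chi(u_{ij})}\to\cJ-\min_{1/4\le q\le1}\,\sup_{k\ge0}\Big\{D(q)-\frac{kq}2-\psi_t(k)\Big\}.
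\]
Take $k=\kappa$ and use $\min_q\{D(q)-\kappa q/2\}=\cJ+\psi(\kappa)$. The limit is then at most $\psi_t(\kappa)-\psi(\kappa)=\log\int e^{t\chi}d\eta_\kappa$. Apply Jensen's inequality and let $t\to0$ from both sides. This gives $\E_\Pi\chi(u_{12})\to\int\chi\,d\eta_\kappa$.

Let $g_p(x)=\PP(\|X\|\le1\mid x_{12}=x)/P_p$. By (P1), it is even and nonincreasing in $|x|$. Under $\Pi$, the density of $u_{12}$ is $h(u)\,\E[g_p(\xi)\mid u]$, and the second factor is monotone in $u$. The weak convergence just proved therefore makes this factor converge pointwise. That is,
\[
\int e^{-\lambda x^2/2}g_p(x)\,dx\to\int e^{-\lambda x^2/2}\,e^{-\kappa x^2/2-\psi(\kappa)}\,dx\qquad\text{for all }\lambda>0.
\]
The continuity theorem for Laplace transforms and the monotonicity of $g_p$ give $g_p(x)\to e^{-\kappa x^2/2-\psi(\kappa)}$ for $x\ne0$. Scheff\'e's lemma proves (b).

\medskip\noindent\textbf{(c) The tails.}
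Replace $\xi$ by $e^s\xi$, with $s$ near $0$. The limit in (a) becomes $\min_q\{I(e^{-2s}q)+D(q)\}$, and it is convex in $s$ by Lemma~\ref{lem:tails}. It lies below the differentiable function $I(e^{-2s}q_*)+D(q_*)$ and touches it at $0$. So it is differentiable at $0$, with derivative $\kappa q_*=\theta^2$. Lemma~\ref{lem:tails} now gives (c).

\medskip\noindent\textbf{(d) The spectrum.}
Let $\rho_X$ be the empirical spectral law, and let $\phi\ge0$ be finite, even and convex. For $t>0$ choose $\rho_t$ with $\cF_{\iota+t\phi}(\rho_t)\ge F(\iota+t\phi)-t^2$. As $t\to0$ we have $\cF_\iota(\rho_t)\to F(\iota)$. By Lemma~\ref{lem:compact}(i) and uniqueness, $\rho_t\to\rho_*$. Hence
\[
\lim_p\frac2{p^2}\log\E_\Pi\exp\Big\{-\frac{tp^2}2\int\phi\,d\rho_X\Big\}=F(\iota+t\phi)-F(\iota)\le-t\int\phi\,d\rho_*+o(t).
\]
Markov's inequality gives
\begin{equation}\label{eq:onesided}
\Pi\Big(\int\phi\,d\rho_X\le\int\phi\,d\rho_*-\eps\Big)\to0\qquad\text{for every }\eps>0.
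\end{equation}
By (b) and (c), $\E_\Pi q(\rho_X)=(p-1)\E_\Pi X_{12}^2+\E_\Pi X_{11}^2\to q_*$. Since $q(\rho_X)\le1$, the case $\phi=y^2$ of \eqref{eq:onesided} gives $q(\rho_X)\to q_*$ in $L^2$. Now let $f$ be even, smooth and compactly supported. Applying \eqref{eq:onesided} to $C(1+y^2)\pm f$ gives $\int f\,d\rho_X\to\int f\,d\rho_*$ in probability.

For odd Lipschitz $f$, condition on all the $u_{ij}$. Then $X$ has an even log-concave density, so $\int f\,d\rho_X$ has conditional mean zero. Its squared gradient is $O(1/p)$. By (P5) and Jensen's inequality,
\[
\E_\Pi\Big(\int f\,d\rho_X\Big)^2\le\frac Cp\big\{\Var_\Pi\|X\|_F^2\big\}^{1/2}=C\{\Var_\Pi q(\rho_X)\}^{1/2}\to0.
\]
This proves (d). The explicit constants are computed in Supplementary Section~\ref{sec:expl}. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Call $V$ \emph{regular} if it is nonnegative, even, convex and $C^3$, with $V''$ and $V'''$ bounded. Let $h_M$ be $h$ conditioned on $[-M,M]$. In Steps 1--4, $V$ is regular and $h_M$ replaces $h$ in all definitions. In Steps 1--3, expectations refer to the probability measure proportional to
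\[
e^{-\frac p2\tr V(W)}\prod_{e}h_M(u_e)\,\lambda_e^{1/2}e^{-\lambda_ex_e^2/2}\,du_e\,dx_e,
\]
where $e$ runs over the pairs $i<j$. Constants may depend on $V$, $M$ and the test functions. The measure is exchangeable. Given $u$, it is invariant under $W\mapsto-W$ and under conjugation by diagonal sign matrices.

\medskip\noindent\textbf{Step 1. A Poincar\'e inequality.}
Given $u$, (P2) applies to $x$ with constant $e^M$. In particular, sub-Gaussianity of the forms $v^TWv$ and a net of the sphere give $\E\|W\|^k\le C_k$ for all $k$. By (P3), the marginal density of $u$ is $\prod_eh_M(u_e)$ times a log-concave function. So (P2) also applies to $u$.

For a Lipschitz function $f(u,x)$,
\[
\partial_{u_e}\E[f\mid u]=\E[\partial_{u_e}f\mid u]-\tfrac12\operatorname{Cov}(f,\lambda_ex_e^2\mid u).
\]
In the coordinates $\lambda_e^{1/2}x_e$, (P2) gives $\E[\lambda_ex_e^2\mid u]\le1$ and $\Var(\sum_ea_e\lambda_ex_e^2\mid u)\le4|a|^2$. Hence the vector of covariances has squared length at most $4\Var(f\mid u)$. The law of total variance yields
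\begin{equation}\label{eq:poinc}
\Var f\le C\,\E\big(|\nabla_xf|^2+|\nabla_uf|^2\big).
\end{equation}

Pass to a subsequence along which the mean spectral law of $W$ converges, with all its moments, to a symmetric law $\rho$, and the law of $u_{12}$ converges to some $\eta$. Let $\rho_1$ be the spectral measure of $W$ at the first coordinate vector. By \eqref{eq:poinc} and (P9), $\Var f(W)_{11}=O(1/p)$ for Lipschitz $f$. So $\rho_1\to\rho$ weakly in probability.

\medskip\noindent\textbf{Step 2. Removing one row.}
Write $W=\begin{pmatrix}0&w^T\\w&B\end{pmatrix}$. For a probability measure $\mu$ and a function $\phi$ with $\phi'$ and $\phi''$ bounded, put
\[
\partial_\mu\phi(y)=\int\frac{\phi(y)-\phi(y')}{y-y'}\,\mu(dy'),
\]
where the quotient is $\phi'(y)$ on the diagonal. The quotients are uniformly bounded and uniformly Lipschitz in each variable. So $\partial_\mu\phi$ is bounded and Lipschitz, and $\sup_y|\partial_{\rho_1}\phi-\partial_\rho\phi|\to0$ in every $L^k$.

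The part of the first column of $\phi(W)$ below the diagonal is exactly
\begin{equation}\label{eq:column}
\phi(W)_{-1,1}=(\partial_{\rho_1}\phi)(B)\,w.
\end{equation}
To see this, let $(a_k,v_k)$ be orthonormal eigenvectors of $W$ with eigenvalues $y_k$, so that $a_kw=(y_k-B)v_k$. The right side equals $\sum_ka_k\{\phi(y_k)-\phi(B)\}v_k$, and $\sum_ka_kv_k=0$.

Let $\Lambda=\diag(\lambda_{1j})_{j\ge2}$, $g=\partial_\rho V'\ge0$ and $G=\{\Lambda+g(B)\}^{-1}$. By \eqref{eq:column}, the gradient in $w$ of the negative log-density is $p\{\Lambda+(\partial_{\rho_1}V')(B)\}w$. Let $R=R(u,B)$ be a matrix of bounded norm. Integration by parts against the vector field $(RG)^Tw$ gives
\begin{equation}\label{eq:cavity}
\E\,w^TRw=p^{-1}\E\tr(RG)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3. The limiting equations.}
The next computation is a form of the subordination relation for free addition (compare Pastur and Vasilchuk, 2000), obtained here from exchangeability. For bounded Lipschitz $f$ and $j\ge2$, define
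\[
\kappa_j=\frac1{G_{jj}}-\lambda_{1j},\qquad b_j=\frac{(Gf(B))_{jj}}{G_{jj}}.
\]
Both are bounded, and $\kappa_j\ge0$ by the Schur complement formula. Neither depends on $\lambda_{1j}$, because $\partial G_{jk}/\partial\lambda_{1j}=-G_{jj}G_{jk}$. Their gradients in $x$ have length $O(p^{-1/2})$ by (P9).

For $k\ne j$, their derivatives in $u_{1k}$ are bounded by $C\{G_{jk}^2+(Gf(B))_{kj}^2\}$. Given $u$, both entries in this bound have mean zero by sign symmetry, and are $O(p^{-1/2})$-Lipschitz in $x$. By (P2), applied to them and to their squares, their fourth moments are $O(p^{-2})$. So \eqref{eq:poinc} gives
\[
\Var\kappa_j+\Var b_j=O(1/p).
\]
Along a further subsequence $\E\kappa_j\to\kappa\ge0$, and then $G_{jj}-(\lambda_{1j}+\kappa)^{-1}\to0$ in $L^2$.

\emph{The local scales.} Taking $R=\diag(\chi(u_{1j}))$ in \eqref{eq:cavity} gives, for continuous $\chi$,
\begin{equation}\label{eq:entry}
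\E[\chi(u_{12})x_{12}^2]\to\int\frac{\chi(u)}{e^u+\kappa}\,\eta(du).
\end{equation}
The density of $u_{12}$ has logarithmic derivative $-H'+\frac12-\frac12\E[\lambda_{12}x_{12}^2\mid u_{12}]$, which is bounded uniformly in $p$. So $\eta$ has a density. Integrating by parts and using \eqref{eq:entry}, we get, for $\chi\in C^1_c(-M,M)$,
\[
\int\Big[\chi'+\chi\Big\{-H'+\frac{\kappa}{2(e^u+\kappa)}\Big\}\Big]d\eta=0.
\]
Hence $\eta=\eta_\kappa$. With $\chi=1$, \eqref{eq:entry} and \eqref{eq:psi} give $q:=q(\rho)=Q(\kappa)$. Put $\gamma=1/q-\kappa>0$. Then $\int(e^u-\gamma)(e^u+\kappa)^{-1}d\eta=0$.

\emph{The spectrum.} By the last identity and the concentration of $b_j$,
\[
p^{-1}\E\tr\{(\Lambda-\gamma)Gf(B)\}=\frac{p-1}p\,\E[(\lambda_{12}-\gamma)G_{22}b_2]\to0.
\]
We have $(\Lambda-\gamma)G=1-\{\gamma+g(B)\}G$. By interlacing, the mean spectral law of $B$ also tends to $\rho$. So \eqref{eq:cavity} gives
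\begin{equation}\label{eq:subord}
\E\,w^Tf(B)\{\gamma+g(B)\}w\to\int f\,d\rho.
\end{equation}
Let $\tilde V(y)=V(y)+\gamma y^2/2$, so that $\partial_\rho\tilde V'=\gamma+g$. By \eqref{eq:column},
\[
\{\phi(W)\tilde V'(W)\}_{11}=\phi(W)_{11}\tilde V'(W)_{11}+w^T(\partial_{\rho_1}\phi)(B)\,(\partial_{\rho_1}\tilde V')(B)\,w.
\]
The entry $\tilde V'(W)_{11}$ has mean zero and variance $O(1/p)$. Taking means and using \eqref{eq:subord} with $f=\partial_\rho\phi$, we obtain the Schwinger--Dyson equation
\begin{equation}\label{eq:SD}
\int\phi\,\tilde V'\,d\rho=\iint\frac{\phi(y)-\phi(y')}{y-y'}\,\rho(dy)\rho(dy').
\end{equation}
By Lemma~\ref{lem:opt}, $\rho$ maximizes $\cF_V$.

\medskip\noindent\textbf{Step 4. The free energy.}
The function $t\mapsto F(tV)$ is finite and convex on $[0,\infty)$. By (P8) it is nonpositive, and testing with the semicircle law of variance $\E\xi^2$ shows that it tends to $0$ as $t\to0$.

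The derivative of $F_p(tV)$ is minus the integral of $V$ against the mean spectral law under the potential $tV$. It is bounded uniformly in $p$ and $t\in[0,1]$. By Step 3, every limit point of that law maximizes $\cF_{tV}$. So every limit point of the derivative is a subgradient of $F(tV)$. The derivatives therefore converge for almost every $t$, and integration gives $F_p(V)\to F(V)$.

\medskip\noindent\textbf{Step 5. Removing the truncation.}
Keep $V$ regular, and display the mixing density in the notation. Let $m_M=\int_{-M}^Mh$, and let $\psi_M$, $I_M$ correspond to $h_M$. From $\psi_M\le\psi-\log m_M$ we get $I_M\ge I+\log m_M$. Also $\psi_M\to\psi$ locally uniformly, and $\psi_M(\kappa)\ge-\frac12\log(1+\kappa)-C$ for $M\ge1$. So $I_M\to I$ pointwise. These two facts give $F(V;h_M)\to F(V;h)$. Since $h\ge m_Mh_M$, it follows that $\liminf F_p(V;h)\ge F(V;h)$.

For the upper bound fix $\sigma>0$, and let $M>|\log\sigma^{2}|$. Replace each $u_e\notin[-M,M]$ by an independent draw from $h$ conditioned on $[\log\sigma^{-2},M]$. This raises no variance by more than $\sigma^2$. The new mixing density $\hat h$ satisfies $\hat h\le(1+\eps_M)h_M$, with $\eps_M\to0$ as $M\to\infty$. Let $\Gamma$ be an independent GOE matrix. By (P1), Jensen's inequality in $\Gamma$ and (P9),
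\[
F_p(V;\hat h)\ge\frac2{p^2}\log\E e^{-\frac p2\tr V(W+\sigma\Gamma)}\ge F_p(V;h)-\sigma^2\sup V''.
\]
Letting $p\to\infty$, then $M\to\infty$, then $\sigma\to0$ gives $\limsup F_p(V;h)\le F(V;h)$.

\medskip\noindent\textbf{Step 6. General potentials.}
For $V\in\mathcal V$ let $V_\sigma(y)=\inf_{y'}\{V(y')+(y-y')^2/(2\sigma^2)\}$. This function is even and convex with Lipschitz derivative, so it is a uniform limit of regular functions. Hence $F_p(V_\sigma)\to F(V_\sigma)$. As $\sigma\downarrow0$ we have $V_\sigma\uparrow V$, and Lemma~\ref{lem:compact}(i) gives $\limsup F_p(V)\le F(V)$.

For the lower bound take $\sigma=\eps/3$. For any symmetric matrix $Y$, Weyl's inequality and the Gaussian shift bound in (P1) give
\[
\E_\Gamma e^{-\frac p2\tr V(W+\sigma\Gamma)}\ge\exp\Big\{-\frac p2\tr V^\eps(Y)-\frac p{4\sigma^2}\|W-Y\|_F^2\Big\}\,\PP(\|\Gamma\|\le3).
\]
Optimizing over $Y$ with the same eigenvectors as $W$ turns the exponent into $-\frac p2\tr(V^\eps)_\sigma(W)$. Average over $W$, and use (P1) and $\PP(\|\Gamma\|\le3)\to1$. This gives
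\[
\liminf F_p(V)\ge F((V^\eps)_\sigma)\ge F(V^\eps).
\]
Lemma~\ref{lem:compact}(ii) completes the proof. \qed

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Notation and Preliminaries}\label{sec:not}

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A scalar in a matrix expression denotes that multiple of the identity. Functions of symmetric matrices are defined by the spectral calculus. The relation $a_p\sim b_p$ means $a_p/b_p\to1$. A GOE matrix has density proportional to $e^{-p\tr\Gamma^2/4}$. We use the following known results.

\begin{enumerate}
\item[(P1)] Marginals of log-concave functions are log-concave, and a measure with log-concave density satisfies $\mu(\frac12A+\frac12B)^2\ge\mu(A)\mu(B)$ (Pr\'ekopa, 1973). So if $f\ge0$ is even and log-concave and $Z$ is a centered Gaussian vector, then $b\mapsto\E f(Z+b)$ is even and log-concave, hence maximal at $0$. In particular $\E f(Z)$ decreases when the covariance increases (Anderson, 1955). For standard Gaussian $Z$ and a symmetric set $A$, $\PP(Z+b\in A)\ge e^{-|b|^2/2}\PP(Z\in A)$.

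\item[(P2)] A density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\succeq1/C$ satisfies $\Var f\le C\,\E|\nabla f|^2$ (Brascamp and Lieb, 1976). Applied to exponential tilts, this makes centered linear forms sub-Gaussian.

\item[(P3)] If $f\ge0$ is bounded, even and log-concave and $Z$ is standard Gaussian, then $t\mapsto\E f(e^{t_1}Z_1,\dots,e^{t_k}Z_k)$ is log-concave. This is the functional form of the B-theorem of Cordero-Erausquin et al.\ (2004). It follows on differentiating twice and applying their inequality $\Var\varphi\le\frac12\E|\nabla\varphi|^2$ to $\varphi(z)=\sum a_iz_i^2$. That inequality holds for even $\varphi$ under any law with an even log-concave density relative to the standard Gaussian.

\item[(P4)] If the coordinates of a vector are independent centered Gaussian scale mixtures, possibly with zero scales, then $\PP(A\cap B)\ge\PP(A)\PP(B)$ for closed symmetric convex $A$ and $B$ (Royen, 2014; Eskenazis et al., 2018). Conditioning on such a set therefore does not increase the mean of a nonnegative even convex function.

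\item[(P5)] A log-concave vector $Z$ satisfies $\Var f(Z)\le C(\Var|Z|^2)^{1/2}\,\E|\nabla f(Z)|^2$ with a universal $C$ (Bobkov, 2007, combined with Cheeger's inequality).

\item[(P6)] $\E_\QQ f\le\KL(\QQ\|\PP)+\log\E_\PP e^f$. If $\PP$ is a product measure and each coordinate lies in at most $k$ of the sets $A_i$, then the marginals satisfy $\sum_i\KL(\QQ_{A_i}\|\PP_{A_i})\le k\KL(\QQ\|\PP)$. The latter is the relative entropy form of Shearer's inequality (Madiman and Tetali, 2010).

\item[(P7)] If $w$ has independent centered coordinates, $w'$ is an independent copy and $A$ has zero diagonal, then $\E e^{w^TAw}\le\E e^{4w^TAw'}$ (Vershynin, 2018, Theorem 6.1.1).

\item[(P8)] $\cE(\rho)\le\frac12\log q(\rho)-\frac14$, with equality for centered semicircle laws (Ben Arous and Guionnet, 1997). For $\rho$ on $[-1,1]$, Haagerup's formula gives $\cE(\rho)=-\log2-\sum_{k\ge1}\frac2k(\int T_k\,d\rho)^2$, where $T_k$ are the Chebyshev polynomials (see Ledoux and Popescu, 2013).

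\item[(P9)] For symmetric matrices, $\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\|A-B\|_F$. If $V$ is convex, so is $\tr V(\cdot)$. Consequently $V''\le C$ implies $\tr V(A+B)\le\tr V(A)+\tr\{V'(A)B\}+C\|B\|_F^2/2$.
\end{enumerate}

\section{Auxiliary Lemmas}

The first lemma adapts the barrier method of Batson et al.\ (2012) and Srivastava and Vershynin (2013).

\begin{lemma}\label{lem:barrier}
Let $W$ be symmetric with zero diagonal, and let its entries above the diagonal be independent centered Gaussian scale mixtures with variance at most $v/p$. For every $\eps>0$,
\[
\PP\big\{\|W\|\le2\sqrt{(1+\eps)v}\big\}\ge\{\eps/(1+\eps)\}^{4p}.
\]
\end{lemma}

\begin{proof}
Rescale so that $(1+\eps)v=1$. Let $W_m$ be the leading block and $b_m=1+m/p$. Call stage $m$ good if, for both signs, $b_m\mp W_m\succ0$ and $\tr(b_m\mp W_m)^{-1}\le m$. Stage $1$ is good.

Suppose stage $m$ is good. Let $G_\pm=(b_{m+1}\mp W_m)^{-1}$, and let $w$ be the next column. Since $1/y-1/(y+\delta)\ge\delta/(y+\delta)^2$, we have $\tr G_\pm\le m-p^{-1}\tr G_\pm^2$. By Markov's inequality, each of the four events
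\[
w^TG_\pm w\le p^{-1}\tr G_\pm,\qquad w^TG_\pm^2w\le p^{-1}\tr G_\pm^2
\]
has conditional probability at least $\eps/(1+\eps)$. By (P4), all four hold with probability at least the fourth power of this. In that case $b_{m+1}-w^TG_\pm w\ge1$, and
\[
\tr(b_{m+1}\mp W_{m+1})^{-1}=\tr G_\pm+\frac{1+w^TG_\pm^2w}{b_{m+1}-w^TG_\pm w}\le m+1.
\]
So stage $m+1$ is good. A good stage $p$ implies $\|W\|<2$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $X$ have the uniform diagonal, and independent off-diagonal entries with a common law that satisfies Assumption~\ref{ass}. Let $P(s)$ be the probability of $\|X\|\le1$ after the off-diagonal entries are multiplied by $e^s$. Then $-\log P(s)$ is convex and nondecreasing. If $\beta$ is a subgradient at $0$, then for all $i$, $j$ and $t>0$,
\[
\Pi(|X_{ij}|\ge t)\le2e^{-\beta t^2/(2p)}.
\]
\end{lemma}

\begin{proof}
By (P1), the function $f(W)=2^{-p}\operatorname{Leb}\{d\in\RR^p:\|\diag(d)+W\|\le1\}$ is even and log-concave. For $\mathbf s\in\RR^p$ let $\zeta(\mathbf s)=\log\E f((e^{s_i+s_j}W_{ij}))$. By (P3), the conditional mean given $u$ is jointly log-concave in $(\mathbf s,u)$. Since $h$ is log-concave, (P1) shows that $\zeta$ is concave. Now $\log P(s)=\zeta(s/2,\dots,s/2)$, which gives convexity. Monotonicity follows from (P1).

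Let $t<1$. Condition on $u$ and on the entries of column $i$ other than $X_{ji}$. The conditional law under $\PP$ is log-concave. Let $A_\pm=\{\|X\|\le1,\ \pm X_{ji}\ge t\}$ and $S_j=1-2e_je_j^T$. The map $X\mapsto S_jXS_j$ if $j\ne i$, or $X\mapsto-S_iXS_i$ if $j=i$, fixes the conditioned entries, preserves the law and exchanges $A_+$ with $A_-$. By (P1), the set of midpoints of $A_+$ and $A_-$ has at least the probability of $A_+$.

For $X_\pm\in A_\pm$ write $X_\pm=\bar X\pm Z$. Then $\bar X^2+Z^2=\frac12(X_+^2+X_-^2)\preceq1$. Also $Ze_i=Z_{ji}e_j$ with $Z_{ji}\ge t$, so $Z^2\succeq Ze_ie_i^TZ\succeq t^2e_je_j^T$. With the diagonal matrix $T=(1-t^2e_je_j^T)^{-1/2}$, it follows that
\[
\|T^{1/2}\bar XT^{1/2}\|\le\|\bar XT\|\le1.
\]
The first inequality holds because the two matrices are similar and the first is symmetric.

Put $s=-\frac14\log(1-t^2)\ge t^2/4$, and remove the conditioning. Rescaling the $j$th diagonal entry contributes a Jacobian at most $1$, so
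\[
\PP(\|X\|\le1,\ X_{ji}\ge t)\le\PP(\|T^{1/2}XT^{1/2}\|\le1)\le e^{\zeta(se_j)}.
\]
As $\zeta$ is concave and invariant under permutations,
\[
\zeta(se_j)\le\zeta(s/p,\dots,s/p)=\log P(2s/p)\le\log P(0)-2s\beta/p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
Let $V$ be regular and let the mixing density be $h_M$. Let $\kappa\ge0$ and $\gamma>0$. Suppose that $\rho$ is symmetric, that $q:=q(\rho)=Q(\kappa)=1/(\gamma+\kappa)$, and that \eqref{eq:SD} holds whenever $\phi'$ and $\phi''$ are bounded. Then $\rho$ maximizes $\cF_V$.
\end{lemma}

\begin{proof}
Write $\mathcal A(\mu)=\cE(\mu)-\int V\,d\mu$. Let $\rho'$ be symmetric, with $q'=q(\rho')<\infty$ and $\cE(\rho')>-\infty$.

We start with a transport argument as in Ledoux and Popescu (2009). Taking $\phi=\tanh\{k(y-y_0)\}$ in \eqref{eq:SD} and letting $k\to\infty$ shows that $\rho$ has no atoms. Let $T\in L^2(\rho)$ be the nondecreasing map that carries $\rho$ to $\rho'$. Truncate and mollify $T$, and use Fatou's lemma in \eqref{eq:SD}. This gives
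\[
\iint\frac{T(y)-T(y')}{y-y'}\,\rho(dy)\rho(dy')\le\int T\tilde V'\,d\rho.
\]
Also $\int y\tilde V'\,d\rho=1$. From $\log s\le s-1$ and the convexity of $\tilde V$,
\[
\cE(\rho')\le\cE(\rho)+\int(T-y)\tilde V'\,d\rho\le\cE(\rho)+\int\tilde V\,d\rho'-\int\tilde V\,d\rho.
\]
So $\cE(\rho)$ is finite, and for every such $\rho'$,
\begin{equation}\label{eq:linear}
\mathcal A(\rho')-\mathcal A(\rho)\le\gamma(q'-q)/2.
\end{equation}

Next we sharpen \eqref{eq:linear} by geometric interpolation. Let $Y_0$ and $Y_1$ be the quantile functions of $|y|$ under $\rho$ and $\rho'$. Let $\rho^t$ be the symmetric law whose modulus has quantile function $Y_t=Y_0^{1-t}Y_1^t$. Then
\[
\cE(\rho^t)=\frac12\int_0^1\!\!\int_0^1\log|Y_t(s)^2-Y_t(s')^2|\,ds\,ds'.
\]
For $a_i\ge b_i\ge0$, H\"older's inequality gives $a_0^{1-t}a_1^t-b_0^{1-t}b_1^t\ge(a_0-b_0)^{1-t}(a_1-b_1)^t$. Also $V(Y_t)\le(1-t)V(Y_0)+tV(Y_1)$. So $\mathcal A(\rho^t)\ge(1-t)\mathcal A(\rho)+t\mathcal A(\rho')$, while $q(\rho^t)\le q^{1-t}q'^{\,t}$. Apply \eqref{eq:linear} to $\rho^t$, divide by $t$ and let $t\to0$:
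\begin{equation}\label{eq:logA}
\mathcal A(\rho')-\mathcal A(\rho)\le\frac{\gamma q}2\log\frac{q'}q.
\end{equation}

Finally, we claim that
\begin{equation}\label{eq:logI}
I(q')-I(q)\ge-\frac{\kappa q}2\log\frac{q'}q.
\end{equation}
Since $q=Q(\kappa)$, we have $I(q)=-\kappa q/2-\psi(\kappa)$. If $\kappa=0$, the claim reads $I(q')\ge0$. If $\kappa>0$, note that $s\mapsto\psi(e^s)$ is concave, by \eqref{eq:psi} and (P1). For $\kappa'=\kappa q/q'$ this gives $\psi(\kappa')\le\psi(\kappa)+\frac12\kappa q\log(q'/q)$. Using $\kappa'$ in the definition of $I(q')$ proves \eqref{eq:logI}.

Together, \eqref{eq:logA} and \eqref{eq:logI} give $\cF_V(\rho')-\cF_V(\rho)\le\frac12(\gamma q+\kappa q-1)\log(q'/q)=0$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $V\in\mathcal V$.
\begin{enumerate}
\item[(i)] Suppose that $V_k\in\mathcal V$, $V_k\uparrow V$ and $\inf_k\cF_{V_k}(\rho_k)>-\infty$. Then along a subsequence $\rho_k\to\rho$ weakly and $\limsup\cF_{V_k}(\rho_k)\le\cF_V(\rho)$. In particular $F(V_k)\downarrow F(V)$.
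\item[(ii)] $F(V^\eps)\to F(V)$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, the convex function $I$ is finite on $(0,\infty)$ and tends to infinity at $0$. Substituting $\kappa=s/q$ gives
\[
\tilde I(q):=I(q)+\tfrac12\log q=\sup_{s>0}\big\{-s/2-\log\E(q+s/\lambda)^{-1/2}\big\}.
\]
So $\tilde I$ is continuous and nondecreasing. A narrow semicircle law shows that $F(V)>-\infty$.

(i) By (P8), the sequences $\int V_1\,d\rho_k$ and $I(q(\rho_k))$ are bounded. So the first absolute moments are bounded, and $q(\rho_k)$ stays away from $0$. Along a subsequence $\rho_k\to\rho$. The bound on first moments makes the positive part of the logarithmic kernel uniformly integrable, so $\limsup\cE(\rho_k)\le\cE(\rho)<\infty$.

The lower bound on $\cF_{V_k}(\rho_k)$ now shows that $q(\rho_k)$ is bounded above and that $\cE(\rho_k)$ is bounded below. Hence $\rho\ne\delta_0$ and $0<q(\rho)\le\liminf q(\rho_k)<\infty$. It follows that $\tilde I(q(\rho))\le\liminf\tilde I(q(\rho_k))$. Lower semicontinuity and monotone convergence give $\int V\,d\rho\le\liminf\int V_k\,d\rho_k$. These bounds prove (i).

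(ii) Clearly $F(V^\eps)\le F(V)$. Let $\rho^{(b)}$ be the dilation of $\rho$ by $b<1$. By convexity, $V(b|y|+\eps)\le V(y)+(1-b)V(\eps/(1-b))$. Therefore
\[
\cF_{V^\eps}(\rho^{(b)})\ge\cF_V(\rho)+I(q(\rho))-I(b^2q(\rho))-(1-b)V\big(\eps/(1-b)\big).
\]
Let $\eps\to0$ and then $b\to1$.
\end{proof}

\section{Explicit Constants and Proofs of the Corollaries}\label{sec:expl}

\noindent\textbf{Assumption~\ref{ass}.}
For the horseshoe-like law, a translate of $u$ has density proportional to $(1-e^{-e^u})e^{-u/2}$. Its logarithmic derivative is $\lambda/(e^\lambda-1)-\frac12$, whose derivative in $u$ is negative. Up to translation, the density of $u$ is proportional to $1/\cosh(u/2)$ for the horseshoe, to $\exp(ku/2-e^u)$ for Student's law with $k$ degrees of freedom, and to $\exp(-u-e^{-u})$ for the Laplace law. In each case $H''>0$.

\medskip\noindent\textbf{Formulas \eqref{eq:param}--\eqref{eq:ends}.}
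When $p\tau^2=c$, the variable $\xi$ is horseshoe-like with parameter $c$. Its density is the average of the Cauchy densities with scale $s\in(0,\sqrt c)$. A Cauchy variable with scale $s$ has $\E e^{-\kappa\xi^2/2}=\erfcx(s\sqrt{\kappa/2})$. With $z=\sqrt{c\kappa/2}$ we get
\[
e^{\psi(\kappa)}=m(z),\qquad\kappa Q(\kappa)=-\frac{zm'(z)}{m(z)}=1-\frac{\erfcx(z)}{m(z)}.
\]
So the equation for $\kappa$ in Theorem~\ref{thm:law} is \eqref{eq:param}, and $z\mapsto c$ is a continuous bijection of $(0,\infty)$.

As $z\to0$, $\erfcx(z)=1-2z/\sqrt\pi+O(z^2)$. Hence $\theta^2\sim-\log m(z)\sim z/\sqrt\pi$, $c\sim z\sqrt\pi/2$ and $\cJ\sim z/(2\sqrt\pi)$. As $z\to\infty$, $\erfcx(z)\sim1/(z\sqrt\pi)$ and $m(z)\sim\log z/(z\sqrt\pi)$. Hence $\theta\to1$, $c\sim z^2$ and $\cJ\sim\log z$. This proves \eqref{eq:ends}.

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
The variable $t=p^2\tau/2$ has density proportional to $\varpi(2t/p^2)P_p(2t/p^2)$. By Theorem~\ref{thm:scales}(i), this tends to $\varpi(0)e^{-t}$. By Lemma~\ref{lem:tails}, $\log P_p(2t/p^2)$ is concave in $\log t$, and its slope at $t=3$ tends to $-3$. So $P_p(2t/p^2)\le C\min(1,t^{-2})$ for large $p$. Dominated convergence applies.
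\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
The horseshoe satisfies Assumption~\ref{ass} and has infinite variance. Steps 1--3 of Appendix~\ref{app:scales} use only the mixture representation and \eqref{eq:tail}. For the horseshoe, $\sigma_{ij}/\tau$ has density $2/\{\pi(1+s^2)\}$, so \eqref{eq:tail} holds with $(8/\pi)^{1/2}\tau$ in place of $\tau$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6.

Augeri, F. (2024). Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices. arXiv preprint.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. \emph{Bull. Hellenic Math. Soc.}, 64.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41.

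Ben Arous, G. and Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108.

Bhadra, A., Datta, J., Polson, N. G., and Willard, B. T. (2021). The horseshoe-like regularization for feature subset selection. \emph{Sankhya B}, 83.

Bobkov, S. G. (2007). On isoperimetric constants for log-concave probability distributions. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1910.

Bordenave, C. and Caputo, P. (2014). A large deviation principle for Wigner matrices without Gaussian tails. \emph{Ann. Probab.}, 42.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22.

Carter, J. S. and Rossell, D. (2026). Positive-definiteness in separable priors: effects on prior interpretability and inference. arXiv:2605.22640.

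Cook, N. A., Ducatez, R., and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214.

Dean, D. S. and Majumdar, S. N. (2008). Extreme value statistics of eigenvalues of Gaussian random matrices. \emph{Phys. Rev. E}, 77.

Eskenazis, A., Nayar, P., and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46.

\emph{Formal large deviation principle for sub-Gaussian Wigner matrices}. Preprint, arXiv:2612.48245.

Ledoux, M. and Popescu, I. (2009). Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities. \emph{J. Funct. Anal.}, 257.

Ledoux, M. and Popescu, I. (2013). The one dimensional free Poincar\'e inequality. \emph{Trans. Amer. Math. Soc.}, 365.

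Li, Y., Craig, B. A., and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. \emph{J. Comput. Graph. Statist.}, 28.

Madiman, M. and Tetali, P. (2010). Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Trans. Inform. Theory}, 56.

Maillard, A. (2024). Average-case matrix discrepancy: satisfiability bounds. arXiv:2410.17887.

Nilli, A. (1991). On the second eigenvalue of a graph. \emph{Discrete Math.}, 91.

Pastur, L. and Vasilchuk, V. (2000). On the law of addition of random matrices. \emph{Comm. Math. Phys.}, 214.

Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in the horseshoe and other shrinkage priors. \emph{Electron. J. Statist.}, 11.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48.

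Sagar, K., Banerjee, S., Datta, J., and Bhadra, A. (2021). Precision matrix estimation under the horseshoe-like prior--penalty dual. arXiv:2104.10750. Published in \emph{Electron. J. Statist.}, 18 (2024), 1--46.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. \emph{Electron. Commun. Probab.}, 9.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. \emph{Bayesian Anal.}, 7.
\par}

\end{document}
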